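# One Weight per Region: The Limits of Hybrid Generative/Discriminative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid classifier fits a generative model to each class and combines the resulting scores using a few discriminatively trained weights. We ask how few weights suffice when the class models may be completely arbitrary. For inputs with $k$ regions, one of which determines the label, we show that the minimax error with $R\le k$ weights tends to exactly $\frac12(1-R/k)$ as the labeling rule becomes more complex, however large the training set is. The lower bound holds when the regions are independent given the label. It also holds if an oracle chooses the weights, or if any fixed neural network on $R$ scores per class replaces the weighted sum. It follows that beating chance by a constant on halfspaces in $\mathbb R^d$ takes $\Omega(d^{1/4})$ weights at every sample size. We also study data from a correct naive Bayes model with $d$ binary features. There, a problem that discriminative learning solves with $O(\log d)$ examples requires nearly $d$ examples from every hybrid with polylogarithmically many weights.

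## 1 Introduction

Generative classifiers model each class from its own examples and compare the models at test time. Discriminative classifiers are trained on the classes together. Ng and Jordan [13] showed that either can be the better choice, depending on the amount of data. Raina, Shen, Ng and McCallum [14] proposed a way to combine them. They split a document into regions, such as subject and body, scored each region generatively, and trained one weight per region discriminatively. They proved that a few such weights can be fit from few examples, and reported that two weights did better than one.

That analysis takes the generative scores as given, and so leaves the premise of the method unexamined. The weights might only repair defects of naive Bayes, in which case a better generative model would make them unnecessary. Or some weights might be essential, but a handful might always be enough if the class models are rich enough.

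We show that neither is true. We allow each class to compute any scores at all from its own examples, and we allow the weights to depend in any way on the whole training set. Even then, each weight can account for only one region. With $k$ regions, $k$ weights make the error vanish, and each missing weight adds $1/(2k)$ to the worst-case error. So for the problems we study, the architecture of [14] has exactly the right number of parameters.

Two consequences follow. There are problems on which a small hybrid succeeds, while every purely generative classifier and every linear classifier on a prescribed number of fixed features is close to chance. And no hybrid with a bounded number of weights can learn linear classifiers in all dimensions.

We also prove a quantitative tradeoff between weights and examples for binary features that satisfy the naive Bayes assumption. It shows that a hybrid cannot in general have both few weights and a sample size logarithmic in the number of features.

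## 2 The Model

Let $M=\{(x^{(a)},y^{(a)})\}_{a=1}^m$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. Let $M_y$ be the list of training inputs with label $y$. The classifier of [14] predicts 1 when

$$\theta_0+\sum_{r=1}^R\theta_r\big(F_{1,r}-F_{0,r}\big)>0. \tag{1}$$

There, $F_{y,r}$ is the length-normalized log-likelihood of region $r$ under a naive Bayes model fit to $M_y$, and $\theta$ maximizes a leave-one-out conditional likelihood.

We keep the form (1) and drop the other restrictions. A *hybrid learner with $R$ weights*, for sample size $m$, consists of:

- two arbitrary score maps $F_y(M_y,x)\in\mathbb R^R$, for $y=0,1$;
- an arbitrary rule for choosing $\theta\in\mathbb R^{R+1}$ from $M$.

The intercept $\theta_0$ is not counted. Each score may depend on all of $x$ and need not be a normalized likelihood. There is no limit on computation or numerical precision. The learner may use a random seed $\omega$, shared by all its parts, that takes finitely many values for each $m$.

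A *purely generative* learner compares $\hat P(y)\hat P(x|y)$ for the two classes, each estimated from $M_y$. This is a special case with $R=1$. A linear classifier on $R$ fixed features is also a special case, in which the scores ignore the training set.

Our first lower bound allows more general ways of combining scores. A *head* is a family of functions $\varphi_\theta:\mathbb R^R\times\mathbb R^R\to\{0,1\}$ indexed by a real vector $\theta$. A learner with this head predicts $\varphi_\theta(F_0,F_1)$. We call a head *tame* if the condition $\varphi_\theta(f_0,f_1)=1$ is given by a first-order formula over the reals using constants, $+$, $\times$, $<$ and $\exp$. Examples are (1), decision trees of a fixed size, and ReLU or sigmoid networks of a fixed architecture. Tame heads have finite VC dimension, and the head (1) has VC dimension $R+1$.

Error always means misclassification probability, averaged over $M$ and $\omega$. The *oracle error* is

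$$E_{M,\omega}\ \inf_\theta\ P_{(x,y)\sim\mathcal D}\big(\varphi_\theta(F_0(M_0,x),F_1(M_1,x))\ne y\big). \tag{2}$$

Our lower bounds are on (2), so they apply to every method of fitting $\theta$. We write $C,c$ for positive absolute constants whose values may change between occurrences.

## 3 Theoretical Results

Let an input consist of $k$ regions, each summarized by an integer, so that $\mathcal X=\mathbb N^k$. Let $\mathcal H_{k,s}$ contain the rules $1\{x_i\in U\}$, where $1\le i\le k$ and $U$ is a union of at most $s$ intervals. It is a union of $k$ classes of VC dimension $2s$, so its VC dimension is $O(s+\log k)$.

Let $\mathcal P_{k,s}$ be the set of finitely supported distributions in which the label is given by a rule in $\mathcal H_{k,s}$ and the regions are independent given the label.

**Theorem 1** *Let $1\le R\le k$ and $0<\gamma<1$.*

*(a) For every $s\ge1$ and $m\ge2$, some hybrid learner with $R$ weights has error at most*
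$$\frac12\Big(1-\frac Rk\Big)+C\,\frac{(s+\log k)\log m}{m}$$
*on every distribution in $\mathcal P_{k,s}$.*

*(b) Consider a tame head on $R$ scores per class, with VC dimension at most $V$, where $V\ge1$. Suppose $s\ge CkV^2/\gamma^6$. For every $m$ and every learner with this head, there is a distribution in $\mathcal P_{k,s}$, with equally likely classes, on which the oracle error is at least*
$$\frac12\Big(1-\frac Rk\Big)-\gamma .$$

All proofs are in the Appendix. For hybrids with $R$ weights, the two parts give

$$\lim_{s\to\infty}\ \inf_m\ \inf_{\text{learners}}\ \sup_{\mathcal D\in\mathcal P_{k,s}}\ \text{error}\;=\;\frac12\Big(1-\frac Rk\Big).$$

The requirement on $s$ does not involve $m$. One problem of finite VC dimension therefore defeats the learner at all sample sizes. The hard distribution depends on $m$, as is usual in distribution-free lower bounds.

Since the regions are independent given the label, the weights are not correcting a false independence assumption. Their role is to switch off regions whose scores are estimation noise. The label of a test point can be read from which class has training examples nearer to it in the relevant region. Neither class can tell from its own examples which region that is, and $R$ real scores can support only $R$ such comparisons per test point.

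For $k=2$, the subject and body setting of [14], the limiting error is $1/4$ with one weight and $0$ with two. With more regions, the gap between a hybrid and its two pure counterparts becomes as large as possible.

**Corollary 2** *Let $0<\gamma<1/2$, let $k=\lceil1/\gamma\rceil$, and let $R'$ be any positive integer. For all sufficiently large $s$, a hybrid with $k$ weights has worst-case error on $\mathcal P_{k,s}$ tending to $0$ as $m\to\infty$. Every purely generative learner, and every linear classifier on $R'$ fixed features, has worst-case error at least $1/2-\gamma$ for every $m$.*

The theorem also limits how much of a linear classifier can be trained generatively.

**Corollary 3** *Let $0<\gamma<1/2$ and $d\ge CR^4/\gamma^8$. For every $m$ and every hybrid learner with $R$ weights on $\mathbb R^d$, there is a linearly separable distribution on which its oracle error is at least $1/2-\gamma$.*

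## 4 Learning Curves When Naive Bayes Is Correct

The distributions behind Theorem 1 come from Ramsey's theorem and are tailored to the learner. We now show that many weights are also needed on a simple parametric family.

Let $\mathcal X=\{0,1\}^d$ with $d\ge2$, and let $I=[0.1,0.9]$. For $1\le i\le d$ and $p\in I^d$, define $\mathcal D_{i,p}$ as follows. The label is a fair coin, and the features are independent given the label. Feature $i$ has mean $0.1$ in class 0 and $0.9$ in class 1. Every other feature $j$ has mean $p_j$ in both classes.

The Bayes error is $0.1$. By Hoeffding's inequality, choosing the single feature with the lowest training error achieves error $0.2$ from $O(\log d)$ examples.

**Theorem 4** *Let $1\le R\le d$.*

*(a) If $m\ge C(d/R+\log d)$, some hybrid learner with $R$ weights has error at most $0.2$ on every $\mathcal D_{i,p}$.*

*(b) If a hybrid learner with $R$ weights and $m\ge1$ examples has oracle error at most $0.4$ on every $\mathcal D_{i,p}$, then*
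$$m\,R\,(R+\log d)^2\ \ge\ c\,d .$$

With polylogarithmically many weights, the sample complexity is therefore $d$ up to logarithmic factors. With polylogarithmically many examples, at least $d^{1/3}$ weights are needed, again up to logarithmic factors. This is consistent with the logarithmic rate for naive Bayes in [13], which relies on a margin condition that fails when only one feature is informative.

## 5 Discussion and Related Work

We have determined the exact value of a discriminative weight in a natural family of problems with regions. We have also shown that polynomially many weights are needed to learn halfspaces, or to match the discriminative sample size on naive Bayes data.

The idea of defining a generative learner by the separation of the classes during training is due to Goldberg [8, 9], who asked whether this restriction makes PAC learning harder. The closest earlier lower bound is that of Long, Servedio and Simon [10]. They give a problem that a discriminative algorithm solves and that cannot be solved by comparing separately estimated probability models. Their setting has no jointly trained stage. In ours, the weights can carry arbitrary real-valued information about both classes. We know of no earlier lower bound on the number of such weights that holds for all class models.

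Other comparisons concern particular estimators. These include the analyses of naive Bayes and logistic regression in [13, 19], and of Gaussian class models and large-margin classifiers in [16]. Fan and Fan [7] showed that estimation noise from irrelevant features can reduce the independence rule to guessing. Theorem 4 shows that no choice of class models avoids this unless there are many weights. Recent hybrids that weight a separate density ratio for each feature [17] lie at the other end of the tradeoff.

Several of our tools are borrowed. Using Ramsey's theorem to make an algorithm depend only on order is a classical device [12], applied to private learning by Alon, Livni, Malliaris and Moran [1]. Lemma 6 rests on the standard count of cells in an arrangement [3, 11]. The proof of Theorem 4 hides the relevant feature among irrelevant ones, in the spirit of direct-sum arguments in communication complexity [2]. Lemma 8 is a standard maximal inequality, close to the selection-bias bounds in [15].

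Some questions remain. For halfspaces, $d$ weights suffice and we prove only that $\Omega(d^{1/4})$ are needed. The two parts of Theorem 4 differ in their dependence on $R$. We do not know whether every class of finite VC dimension can be learned with finitely many weights. Finally, our bounds do not cover generative stages that tie parameters across classes or use unlabeled data from both.

## 6 Appendix

Lemmas 5 and 6 describe what a learner can do on a suitable subset of the domain. Lemma 7 gives the key property of the hard distributions. Together they yield Theorem 1 and its corollaries. Lemmas 8 and 9 then lead to Theorem 4.

We use three published facts.

**Fact A** (symmetrization and chaining [6, Chapters 3–4]). If $Z_1,\dots,Z_T$ are independent and $\mathcal S$ is a class of sets of VC dimension at most $V$, where $V\ge1$, then for an absolute constant $C_0$,
$$E\sup_{S\in\mathcal S}\Big|\sum_t\big(1\{Z_t\in S\}-P(Z_t\in S)\big)\Big|\le C_0\sqrt{VT}.$$

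**Fact B.** Any $N$ polynomials of degree at most $D$ on $\mathbb R^q$ have at most $(50DN)^q$ sign patterns [11, Theorem 6.2.1]. More generally, consider a family of subsets of $\mathbb R^q$ defined by one formula with parameters, in the language used for tame heads. Any $N$ of its members produce at most $KN^q$ membership patterns, where $K$ depends only on the family [3, 18].

**Fact C** [4, Chapter 3]. The signs of all minors of a real matrix $B$ determine the set of sign vectors of $B\theta$ as $\theta$ varies.

Both lower bounds begin by eliminating $\theta$. Given the training set and test inputs $x^1,\dots,x^T$, define the *outcome* to be the set of labelings that the head can produce:

$$\mathcal C=\Big\{\big(\varphi_\theta(F_0(M_0,x^t),F_1(M_1,x^t))\big)_{t\le T}\ :\ \theta\Big\}\subseteq\{0,1\}^T .$$

Given test labels $Y^1,\dots,Y^T$, put

$$\Psi=\min_{c\in\mathcal C}\frac1T\sum_t1\{c_t\ne Y^t\}.$$

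Suppose each test example has distribution $\mathcal D$ and is independent of $(M,\omega)$. Evaluating at the oracle's $\theta$ shows that

$$E\Psi\le\text{oracle error on }\mathcal D. \tag{3}$$

This does not require the test examples to be independent of one another.

### 6.1 Regions

Fix a learner on $\mathbb N^k$ with a tame head, and fix $T$. A *configuration* consists of a seed, $m$ labeled training examples and $T$ test inputs. For $\mathcal W\subseteq\mathbb N$, call a configuration *$\mathcal W$-admissible* if its $k(m+T)$ coordinates are distinct elements of $\mathcal W$, and every value in region $j$ is smaller than every value in region $j+1$.

**Lemma 5** *There is an infinite $\mathcal W\subseteq\mathbb N$ such that the outcome of a $\mathcal W$-admissible configuration depends only on the seed, the training labels, and the order of the $m+T$ examples in each region.*

**Proof:** Given a set of $k(m+T)$ integers, split it into $k$ consecutive groups of size $m+T$. A seed, a label sequence, and a bijection from the examples to each group specify a configuration, and hence an outcome. Color the set by the table of all these outcomes. There are finitely many tables, so Ramsey's theorem gives an infinite set all of whose $k(m+T)$-subsets have the same color. □

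We may now treat the outcome as a function of orders. The *view* of a configuration consists of the seed, the training labels, and two orders for each region: that of the class 0 examples together with the test inputs, and that of the class 1 examples together with the test inputs. A *merge* of a view is a choice, in each region, of a total order extending both.

An *entry* is a pair $(a,j)$ of a class 1 training example and a region. It is *active* for a view if there is a merge in which $a$ is adjacent in region $j$ to a class 0 training example, and exchanging the two changes the outcome.

**Lemma 6** *Every view has at most $RT$ active entries.*

**Proof:** Suppose there are $A\ge1$ active entries, and fix an integer $L\ge2$.

In each region, lay out the class 1 examples and the test inputs along $\mathcal W$ in the order given by the view. Give each test input one position, and give each class 1 example a window of $2L-1$ consecutive elements of $\mathcal W$. Leave a gap of $m$ free positions between consecutive items and at both ends. Place the regions one after another.

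Put each inactive entry at the first position of its window. Let each active entry occupy any of the $L$ odd positions of its window. This gives $L^A$ versions of $M_1$, all with the same test inputs.

Take an active entry $e$ and an integer $1\le l<L$. Choose a merge and a class 0 example witnessing that $e$ is active. Build a class 0 sample $M_0^{e,l}$ by putting the witnessing coordinate at position $2l$ of the window of $e$, and putting all other class 0 coordinates in the gaps, as the merge prescribes.

Combine $M_0^{e,l}$ with any version of $M_1$. The resulting orders are either the witnessing merge or its exchanged copy, according to which side of position $2l$ the entry $e$ lies on. The outcome therefore reveals this side. So the outcomes against the $A(L-1)$ samples $M_0^{e,l}$ determine the version of $M_1$.

These outcomes depend on the version only through the point $f_1=(F_1(M_1,x^t))_{t\le T}\in\mathbb R^{RT}$. Each outcome is determined by the membership of $f_1$ in the $2^T$ sets

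$$S_{c,f_0}=\{f_1:\ \exists\theta\ \ \varphi_\theta(f_0^t,f_1^t)=c_t\text{ for all }t\},\qquad c\in\{0,1\}^T,$$

where $f_0$ is the corresponding vector of class 0 scores. These sets belong to one definable family, which does not depend on $L$. Fact B gives

$$L^A\le K\,(2^TAL)^{RT}.$$

Letting $L\to\infty$ shows that $A\le RT$. □

We next construct a random distribution whose view says almost nothing about the relevant region or the test labels. We use real coordinates first and move to $\mathcal W$ at the end. Fix an integer $n\ge1$ and $0<\epsilon<1$.

Divide the axis of each region into $T$ consecutive *blocks*. From left to right, a block consists of two left pads of length one (one for each class), a *core* of $n$ cells of length two, and two right pads of length one (again one for each class). A *site* is a pair of a region and a block.

Draw the relevant region $i$ uniformly from $\{1,\dots,k\}$. For each site, independently draw two offsets $\delta_0,\delta_1$, independent and uniform on $[0,\epsilon]$. An example has a fair label $y$, and its coordinates are generated independently as follows.

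- Choose a block uniformly.
- Choose the left pad of class $y$ with probability $\delta_y$, its right pad with probability $\epsilon-\delta_y$, and the core with probability $1-\epsilon$.
- In a pad, or in a core of a region other than $i$, choose a uniform position.
- In a core of region $i$, choose a uniform position in the left halves of the cells if $y=0$, and in the right halves if $y=1$.

The label is then the indicator of a union of at most $T(n+2)$ intervals in region $i$.

Draw the training set i.i.d. from this distribution. Draw $T$ test examples in the same way, except that in each region an independent uniform permutation assigns them to the blocks. Each test example has the correct marginal distribution, and each site contains exactly one of them. Call a test example *spoiled* if any of its coordinates lies in a pad. This has probability at most $k\epsilon$.

Let $\Lambda$ record:

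- the seed, the training labels, and the block of every training and test coordinate;
- which test coordinates lie in pads, and the labels of the spoiled test examples;
- for each test coordinate in a core, its quantile $u\in[0,1]$ under the core distribution of its own class.

A coordinate lies in a pad with probability $\epsilon$ whatever the label and offsets are, and $u$ is always uniform. So, given $\Lambda$, the region $i$, the offsets and the unspoiled labels remain independent, with their original distributions.

For a site $\sigma$, let $O_\sigma$ be the order of the examples in it. Let $\pi_\sigma$ be the pair of restrictions of $O_\sigma$ to each training class together with the test example. Then $\Lambda$ and $\pi=(\pi_\sigma)_\sigma$ determine the view.

**Lemma 7** *Condition on $\Lambda$, on $i$ and on all test labels. Then the orders $O_\sigma$ are independent, and:*

*1. Outside region $i$, the law of $O_\sigma$ depends only on $\Lambda$. We call this the neutral law of the site.*

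*2. In region $i$, the law of $O_\sigma$ depends on the test labels only through the label of the test example in $\sigma$. The law of $\pi_\sigma$ is within total variation distance $\eta=1/(n\epsilon)$ of its neutral law.*

**Proof:** Different sites use independent offsets and independent positions. A test label enters only at the sites containing that example. Outside region $i$, it matters only if the test coordinate is in a pad, and then it is recorded in $\Lambda$. This proves everything except the distance bound.

Let $z_y$ be the distribution function of class $y$ within the site, evaluated at the test coordinate. Applying that function to the class $y$ training coordinates makes them independent and uniform on $[0,1]$, and almost surely preserves their order relative to each other and to the test coordinate. So $\pi_\sigma$ is generated from $(z_0,z_1)$ in the same way whether or not the region is relevant. It is enough to compare the laws of $(z_0,z_1)$.

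If the test coordinate is in a pad, these laws coincide, because the layout of the core plays no part. If it is in the core, then

$$z_y=\delta_y+(1-\epsilon)u_y,$$

where $u_y$ is the core distribution function of class $y$ at the test coordinate. In the neutral case, $u_0=u_1=u$. In region $i$, we have $u_y=u$ for the test example's own class. For the other class, $|u_y-u|\le1/n$, because both classes give each cell a fraction $1/n$ of their core mass. The $u_y$ do not depend on the offsets. Shifting a uniform variable on $[0,\epsilon]$ by at most $1/n$ changes its law by at most $1/(n\epsilon)$. □

**Proof outline for Theorem 1(b):**

- The view is almost independent of $i$. So region $i$ receives only about $RT/k$ of the active entries, at most.
- At a site with no active entry, the outcome does not depend on how the two classes are merged.
- The label of an unspoiled test example at such a site of region $i$ is then nearly a fair coin, even given the outcome.
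- A head of VC dimension $V\ll T$ cannot fit these labels.

**Proof of Theorem 1(b):** Set

$$T=\lceil25C_0^2V/\gamma^2\rceil,\qquad\epsilon=\frac{\gamma}{5k},\qquad n=\Big\lceil\frac{5T}{\epsilon\gamma}\Big\rceil .$$

Then $C_0\sqrt{V/T}$, $k\epsilon$ and $T\eta$ are each at most $\gamma/5$. Also $T(n+2)\le CkV^2/\gamma^6\le s$.

Let $N_j$ be the number of sites in region $j$ that contain an active entry. It is a function of $(\Lambda,\pi)$. We have $N_j\le T$, and Lemma 6 gives $\sum_jN_j\le RT$. By Lemma 7, the law of $\pi$ given $(\Lambda,i)$ is within $T\eta$ of the product of the neutral laws, which does not depend on $i$. Averaging over $i$ gives

$$E[N_i/T]\le R/k+T\eta .$$

Let $\sigma(t)$ be the site of test example $t$ in region $i$. Let $B$ be the set of unspoiled $t$ for which $\sigma(t)$ has no active entry. This set is determined by $(\Lambda,i,\pi)$, and

$$E|B|/T\ge1-R/k-T\eta-k\epsilon. \tag{4}$$

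For unspoiled $t$, define $\beta_t$ by $P(Y^t=1\mid\Lambda,i,\pi_{\sigma(t)})=\frac12+\beta_t$. The laws of $\pi_{\sigma(t)}$ under the two values of $Y^t$ are within $2\eta$ of each other. For a fair label, the mean of $|\beta_t|$ is half their total variation distance. Hence

$$E\big[\,|\beta_t|\ \big|\ \Lambda,i\,\big]\le\eta. \tag{5}$$

Let $\mathcal G$ consist of $\Lambda$, $i$, $\pi$, and the orders $O_\sigma$ at all sites other than $\sigma(t)$, $t\in B$.

The outcome $\mathcal C$ is determined by $\mathcal G$. Indeed, any two merges consistent with $\mathcal G$ are connected by exchanges of adjacent class 0 and class 1 examples within the sites $\sigma(t)$, $t\in B$. None of these exchanges involves an active entry, so none changes the outcome.

Given $(\Lambda,i)$, Lemma 7 shows that the pairs $(Y^t,O_{\sigma(t)})$ for unspoiled $t$, and the orders at the remaining sites, are mutually independent. Conditioning on $\pi$ conditions each of them separately, so they stay independent. Therefore, given $\mathcal G$, the labels $Y^t$ for $t\in B$ are independent with means $\frac12+\beta_t$.

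Each fixed $c\in\mathcal C$ thus makes at least $|B|/2-\sum_{t\in B}|\beta_t|$ mistakes on $B$ in conditional expectation. The set $\mathcal C$ has VC dimension at most $V$, so Fact A gives

$$E[T\Psi\mid\mathcal G]\ge\frac{|B|}2-\sum_{t\in B}|\beta_t|-C_0\sqrt{VT}.$$

With (4) and (5), this yields

$$E\Psi\ge\frac12\Big(1-\frac Rk\Big)-\frac{T\eta+k\epsilon}2-\eta-C_0\sqrt{\frac VT}\ \ge\ \frac12\Big(1-\frac Rk\Big)-\frac{3\gamma}5 .$$

It remains to move to $\mathcal W$. Choose successive subsets $\mathcal W_1<\dots<\mathcal W_k$ of $\mathcal W$, each of size $QT(2n+4)$. Send position $w\in[0,T(2n+4))$ in region $j$ to element number $\lfloor Qw\rfloor+1$ of $\mathcal W_j$. For every $i$ and all offsets, the resulting distribution lies in $\mathcal P_{k,s}$ and has equally likely classes.

The configuration is admissible and has the same orders as before, unless two coordinates collide. A collision has probability at most $k(m+T)^2/Q$, which is below $\gamma/5$ for large $Q$. By Lemma 5 and (3), the oracle error averaged over $i$ and the offsets is at least $\frac12(1-R/k)-\gamma$. Some choice of $i$ and the offsets attains this bound. □

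**Proof of Theorem 1(a):** Use the seed to choose a uniform set $J$ of $R$ regions and an independent fair bit. For $j\in J$, let

$$F_{y,j}(M_y,x)=-\min_{x'\in M_y}|x_j-x'_j|,$$

with value $0$ if $M_y$ is empty. For nonempty $M_y$, this is the log-probability of a model for region $j$, up to a constant that $\theta_0$ can absorb. Choose the weights as follows.

- If only one label occurs, predict it using $\theta_0$.
- Otherwise, if the sample agrees with a union of at most $s$ intervals in some region $j\in J$, take one such $j$. Set $\theta_j=1$ and all other weights to $0$.
- Otherwise, predict the random bit.

In the second case the classifier is the nearest neighbor rule in region $j$. It agrees with the sample. It also lies in $\mathcal H_{k,s}$, since the positive examples form at most $s$ runs and each run gives one interval.

So in the first two cases the output is a member of $\mathcal H_{k,s}$ that agrees with the sample. The largest error of such a member has expectation $O((s+\log k)\log m/m)$ [5]. The third case requires the relevant region to lie outside $J$, which has probability $1-R/k$, and it has average error $1/2$. □

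**Proof of Corollary 2:** The first claim is Theorem 1(a) with $R=k$. For generative learners, apply Theorem 1(b) with $R=1$, $V=2$ and accuracy $\gamma/2$.

For fixed features, let $x_1$ be uniform on $s$ points, hold the other regions constant, and label the points by independent fair coins. Each such distribution is in $\mathcal P_{k,s}$. By Fact A, the best linear classifier has error at least $\frac12-C_0\sqrt{(R'+1)/s}$ on average over the coins. □

**Proof of Corollary 3:** Apply Theorem 1(b) with $k=\lceil R/\gamma\rceil$, $V=R+1$ and accuracy $\gamma/2$, taking $s=O(kR^2/\gamma^6)$.

A union of at most $s$ intervals in $\mathbb N$ is the set where some polynomial of degree at most $2s$, with no integer roots, is positive. So the injective map $x\mapsto(x_j^q)_{j\le k,\,1\le q\le2s}$ makes every distribution in $\mathcal P_{k,s}$ linearly separable in dimension $2ks=O(R^4/\gamma^8)$. Pad with zeros to reach dimension $d$. Composing a learner on $\mathbb R^d$ with this map gives a learner on $\mathbb N^k$ with $R$ weights, to which the theorem applies. □

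### 6.2 Naive Bayes data

**Lemma 8** *Let $W_1,\dots,W_d$ be independent, with $Ee^{\lambda W_i}\le e^{\lambda^2v/2}$ for all real $\lambda$. Let $Z\in[0,1]^d$ be a random vector, dependent on them in any way, that takes at most $K$ values. Then*
$$\sum_i|E[Z_iW_i]|\le\sqrt{2vd\log K}.$$

**Proof:** Let $\tau_i$ be the sign of $E[Z_iW_i]$. The left side is at most $E\max_z\sum_i\tau_iz_iW_i$, where $z$ ranges over the values of $Z$. This is the expected maximum of at most $K$ sub-Gaussian variables, each with variance proxy at most $vd$. □

Fix a hybrid learner with $R$ weights on $\{0,1\}^d$, and set $T=\lceil10^4C_0^2(R+1)\rceil$. For $a_0,a_1\in I$, let $G_i(a_0,a_1)$ be $E\Psi$ in the following experiment.

- The means $p_j$, $j\ne i$, are independent and uniform on $I$.
- The $T$ test examples are i.i.d. from $\mathcal D_{i,p}$.
- The training set is drawn as in $\mathcal D_{i,p}$, except that feature $i$ has mean $a_y$ in class $y$.

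The function $G_i$ is a polynomial. The next lemma says that, for a typical $i$, it varies little.

**Lemma 9** *For every $a_0\in I$,*
$$\frac1d\sum_i\int_I\Big|\frac{\partial G_i}{\partial a_1}(a_0,a_1)\Big|\,da_1\ \le\ \Delta:=C\sqrt{\frac{mR(R+\log d)^2}{d}}.$$
*The same bound holds with the classes exchanged.*

**Proof:** In the $i$th term, write $p_i$ for the variable $a_1$. Condition on $p\in I^d$, the seed and the training labels. Then $M_1$ is an i.i.d. sample from the product distribution $P_p$ with means $p$, whatever $i$ is. We use the same $M_1$ in all $d$ experiments.

We also draw their test sets from a common pool. Let the pool consist of $N=\lceil C(T+\log d)\rceil$ independent points from $P_p$. Call $i$ *served* if each value of feature $i$ occurs at least $T$ times in the pool. By Hoeffding's inequality, each $i$ fails to be served with probability at most $1/d$.

For each $i$, first draw the test labels and the test values of feature $i$. If $i$ is served, complete each test input by taking the first pool point with the required value that this experiment has not yet used. Otherwise, complete the inputs with fresh draws. The selection looks only at feature $i$ of the pool, so the test set is exactly i.i.d. from $\mathcal D_{i,p}$.

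Draw a separate class 0 training sample for each $i$, and let $\Psi_i$ be the resulting value of $\Psi$. All these draws are independent of $M_1$.

In experiment $i$, the laws of the test set and of the class 0 sample do not depend on $p_i$. Differentiating the law of $M_1$ gives

$$\frac{\partial}{\partial p_i}E\Psi_i=E[\Psi_iW_i],\qquad W_i=\sum_{x\in M_1}\frac{x_i-p_i}{p_i(1-p_i)}. \tag{6}$$

The $W_i$ are independent. By Hoeffding's lemma they satisfy the hypothesis of Lemma 8 with $v=Cm$.

Now condition on everything except $M_1$. By Fact C, $\Psi_i$ is determined by the signs of the minors of the $T\times(R+1)$ matrix with rows $(1,\,F_1-F_0)$. There are at most $2^{T+R+1}$ minors. For served $i$, they are polynomials of degree at most $R$ in the $RN$ class 1 scores of the pool points. By Fact B, the vector $(\Psi_i)_{i\text{ served}}$ takes at most $K$ values, where

$$\log K\le RN\log\big(50Rd\,2^{T+R+1}\big)\le CR(R+\log d)^2 .$$

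Lemma 8 bounds the sum of the conditional values of $|E[\Psi_iW_i]|$ over served $i$ by $C\sqrt{mdR(R+\log d)^2}$. Each unserved $i$ contributes at most $E|W_i|\le C\sqrt m$, and the expected number of these is at most one.

Finally, average over the conditioning, with $p$ uniform on $I^d$, and apply Jensen's inequality. Since $I$ has length less than one, the integral over $a_1$ is at most the average over $p_i$. Dividing by $d$ gives the bound. The argument is symmetric in the two classes. □

**Proof of Theorem 4(b):** Let $\bar G=\frac1d\sum_iG_i$. By (3), $\bar G(0.1,0.9)\le0.4$. For any $a\in I$, move the second argument from $0.9$ to $a$, and then the first from $0.1$ to $a$. Lemma 9 gives

$$\bar G(a,a)\le0.4+2\Delta. \tag{7}$$

Now take $a$ uniform on $I$, and write it as $p_i$. Both training classes are then drawn from $P_p$, with $p$ uniform on $I^d$, so the training set does not depend on $i$.

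Fix $p$, the training set and the seed. Let $g_i$ be a classifier of the form (1) with the least error on $\mathcal D_{i,p}$. With $X\sim P_p$, that error is

$$\frac12-0.4\big(E[g_i(X)\mid X_i=1]-E[g_i(X)\mid X_i=0]\big)=\frac12-0.4\,E\Big[g_i(X)\frac{X_i-p_i}{p_i(1-p_i)}\Big].$$

The vector $(g_i(X))_{i\le d}$ records the position of one point of $\mathbb R^R$ relative to $d$ halfspaces. By Fact B it takes at most $(50d)^R$ values. By Lemma 8, the average of these errors over $i$ is at least $\frac12-C\sqrt{R\log d/d}$.

By Fact A and the choice of $T$, the conditional mean of $\Psi$ in experiment $i$ is at least the error of $g_i$ minus $0.01$. Hence

$$E_a\,\bar G(a,a)\ge0.49-C\sqrt{R\log d/d}.$$

Comparing with (7) gives $0.09\le C\sqrt{mR(R+\log d)^2/d}$, as required. □

**Proof of Theorem 4(a):** Split the features into $R$ groups of size at most $\lceil d/R\rceil$. Class $y$ computes the feature means $\hat p_y$ of its first $q=\lfloor m/8\rfloor$ examples, or sets $\hat p_y=0$ if it has too few. Its score for group $r$ is $\sum_{j\in\text{group }r}\hat p_{y,j}x_j$. Except with probability $2e^{-cm}$, both classes have $q$ examples in the first half of $M$. Condition on first-half labels for which this holds.

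Let $w=\hat p_1-\hat p_0$. For the group containing $i$, the score difference is

$$0.8\,x_i+\sum_{j\ne i}w_jp_j+\xi,\qquad\xi=(w_i-0.8)x_i+\sum_{j\ne i}w_j(x_j-p_j),$$

where the sums run over that group. Given $x$, the terms of $\xi$ are independent and centered, so $E\xi^2\le\lceil d/R\rceil/(2q)$.

The threshold $0.4+\sum_{j\ne i}w_jp_j$ recovers $x_i$ unless $|\xi|\ge0.4$. By Chebyshev's inequality, some threshold on some group therefore has expected error at most $0.1+Cd/(Rm)$.

Choose the group and the threshold by minimizing error on the second half of $M$. These rules have the form (1), and they form a class of VC dimension $O(\log 2R)$. By Fact A, the error is at most

$$0.1+\frac{Cd}{Rm}+C\sqrt{\frac{\log2R}{m}}+2e^{-cm}.$$

This is at most $0.2$ when $m\ge C(d/R+\log d)$ with $C$ large enough. □
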